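# ON THE NUMBER OF TESTS REQUIRED BY CAUCHY'S METHOD FOR MAKING THE GREATEST ERROR A MINIMUM, WHEN THE DATA ARE INTEGERS OF LIMITED SIZE

Claude

*Autonomous unpublished manuscript*

Let $d$ unknown elements $x_1,\dots,x_{d-1},y$ be determined from $n$ observations, with errors

$$e_i=a_i+b_{i,1}x_1+\dots+b_{i,d-1}x_{d-1}+c_iy\qquad(i=1,\dots,n).$$

To minimize $\max_i|e_i|$, Cauchy[1] frees the elements one after another. For any number of elements, we understand his method as follows.

1° All the elements start at zero.

2° At the $j$-th stage, the elements after the $j$-th stay at zero. Let $E_j$ be the least value of $\max_i|e_i|$ over the first $j-1$ elements. It is a convex piecewise linear function of the $j$-th element. That element moves from zero in the direction in which $E_j$ decreases, and stops at the minimum.

3° Each corner of $E_j$ that is reached counts as one *test*.

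When the minimizing values of the earlier elements are unique, the corners are exactly the systems of values that Cauchy tries. When there are ties, we still count corners, and not the exchanges spent in resolving ties.

For two elements Cauchy limited the number of tests by $4n$. Later work on the worst case has also been expressed mainly in terms of $n$.[2] But observations are written with a fixed number of figures. After a change of unit, all the $a_i,b_{i,j},c_i$ are integers of absolute value at most some $H$. How many tests can then be needed, however numerous the observations are?

Call this greatest number $\tau_d(H)$. Throughout, the dimension is fixed and $H$ is sufficiently large. The constants in $O$, $\ll$ and $\asymp$ depend only on the dimension, unless another dependence is stated. We shall prove that

$$\tau_d(H)\asymp H^{\frac d2+\frac16}\quad(d\ne2,4),\qquad \tau_2(H)\asymp H,\qquad H^{15/7}\ll\tau_4(H)\ll H^{13/6}.$$

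The order is thus determined for every number of elements except four, where a factor $H^{1/42}$ remains undecided.

The best earlier limit known to me counts all the vertices of the polyhedron, as Cauchy does. These correspond to facets of the convex hull of the integer points $\pm(a_i,b_i,c_i)$. The theorems of Jarník, Andrews, and Bárány and Larman[3] therefore give $\tau_d(H)\ll H^{d(d+1)/(d+2)}$. The exponents compare as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Counting all vertices | 2/3 | 3/2 | 12/5 | 10/3 | 30/7 | 21/4 |
| Proved here | 2/3 | 1 | 5/3 | between 15/7 and 13/6 | 8/3 | 19/6 |

The same arguments settle the corresponding question of parametric linear programming in every fixed dimension $D\ge2$. For polyhedra in $\mathbb R^D$ defined by inequalities with integer coefficients bounded by $H$, the greatest number of vertices of the projection on a coordinate plane has order $H^{D/2}$. The only exception is $D=3$, where the order is $H^{4/3}$.

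We treat the two questions together. A *form* is an affine function of $x_1,\dots,x_k,y,z$. A finite set of forms defines the polyhedron on which they are all nonnegative, and its *shadow* is its projection on the plane of $y,z$. The forms are *of size* $(H,T)$, where $1\le T\le H$, if:

- all their coefficients are integers;
- the coefficient of $z$ is at most $T$ in absolute value;
- the others, including the constant term, are at most $H$ in absolute value.

The forms $z\pm e_i$ have size $(H,1)$, with $k=d-1$, and the vertices of their shadow are the corners of $E_d$. General polyhedra correspond to $T=H$.

Theorems I and II give the upper limits. Theorems III, IV and V give the examples. In these, each new pair of variables multiplies the number of vertices by a quantity of order $H$, without increasing the order of the coefficients.[4] Theorems VI and VII collect the conclusions.

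**THEOREM I.** — *For forms of size $(H,T)$, the number $N$ of vertices of the shadow satisfies*

$$N\ll T^{1/3}H^{\frac23+\frac k2}.$$

*Demonstration.* — Suppose $N>4$. Since the shadow has a vertex, any line in the polyhedron is parallel to the space of the $x_i$. If $x_i$ varies along such a line, adjoining the forms $\pm x_i$ does not change the shadow. We may therefore suppose that the polyhedron contains no line.

Above each vertex of the shadow choose a vertex $P$ of the polyhedron. Choose also $D=k+2$ of the given forms which vanish at $P$ and have independent linear parts. Put

$$U=TH^2,\qquad V=TH^{k+2}.$$

Represent each form by its vector of coefficients, after dividing that of $z$ by $T$ and the others by $H$. The given forms become points of the cube $[-1,1]^{D+1}$. Together with the forms $0$ and $1$, they have a convex hull $K$ of full dimension.

Evaluation at $P$ is a linear function which is nonnegative on $K$. It vanishes on a facet containing the simplex $\Delta_P$ spanned by $0$ and the $D$ chosen forms. Different vertices give different facets. The surface of $K$ is at most that of the cube, so

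$$\sum_P\operatorname{vol}_D\Delta_P\ll1.$$

The signed maximal minors of the $D$ chosen forms make up an integer vector $\pm q_P(1,x_P,y_P,z_P)$ with $q_P\ge1$. After the division of the coefficients, this vector becomes $\pm V^{-1}q_P(H,Hx_P,Hy_P,Tz_P)$, whose length is $D!\operatorname{vol}_D\Delta_P$. Hence the vectors

$$\mathbf n_P=q_P(H,Hy_P,Tz_P)\in\mathbb R^3$$

satisfy $\sum|\mathbf n_P|\ll V$. Keep $N'\ge N/2$ of them, of length at most $R\ll V/N$.

No three vertices of the shadow are collinear, so any three of these vectors have determinant at least $U$ in absolute value. Their directions are the vertices of a convex spherical polygon in an open hemisphere. Its sides $l_i$ have sum at most $2\pi$, and so have its exterior angles $\theta_i$. Three consecutive unit vectors have determinant $\pm\sin l_{i-1}\sin l_i\sin\theta_i$. Hölder's inequality gives

$$N'\,\frac{U^{1/3}}R\le\sum_i(l_{i-1}l_i\theta_i)^{1/3}\le2\pi .$$

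Therefore $N^2\ll VU^{-1/3}=U^{2/3}H^k$. QED

**THEOREM II.** — *When $k=1$, the number of vertices of the shadow of forms of size $(H,T)$ is $O(T^{1/3}H)$.*

*Demonstration.* — Keep the preceding notation. We must show that $N\ll V^{1/3}$. Write the coordinates of the cube as $(\zeta_1,\zeta_2,\zeta_3,\beta)$, where $\beta$ belongs to the variable $x_1$. Let $C$ be the convex set of points of the cube which represent real forms nonnegative on the polyhedron. Let $S_P$ be the set of those which also vanish at $P$.

The set $S_P$ contains $0$ and the three chosen forms. It therefore has dimension three, and the maximum of $|\beta|$ on it is at least $1/H$. It also contains a form in $y,z$ alone, defining a supporting line of the shadow. We scale this form so that some $|\zeta_i|$ equals $1$.

Classify the vertices $P$ by:

- this index $i$ and the sign of $\zeta_i$;
- the power of two $B\le1$ such that $B\le\max_{S_P}|\beta|<2B$;
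- the sign of $\beta$ at a point attaining that maximum.

There are at most twelve classes for each $B$. It is enough to show that a class has $O((BV)^{1/3})$ members, since these limits form a geometric series. By symmetry, take $i=1$ and both signs positive.

Let $\pi$ be the projection on the plane of $\zeta_1,\beta$. Then $\pi S_P$ lies in $[-1,1]\times[-2B,2B]$. It contains $(0,0)$, $(1,0)$ and a point $(\zeta,B)$ with $|\zeta|\le1$, and hence the rectangle $[\frac14,\frac12]\times[0,\frac B4]$. Let $o$ be the centre of this rectangle. For $g\in S_P$, the point $o+(o-\pi g)/19$ lies in the rectangle. Thus

$$\text{for every }g\in S_P\text{ there is }g'\in S_P\text{ with }\ \pi\Big(\frac{g+19g'}{20}\Big)=o. \tag{1}$$

Let $C_o$ and $I_P$ be the parts of $C$ and $S_P$ above $o$, and let $f_P$ denote evaluation at $P$. Since $\pi S_P$ has interior points, the gradient of $f_P$ in $(\zeta_2,\zeta_3)$ is not zero. Multiply $f_P$ by a positive number so that this gradient has length one.

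Then $I_P$ is a segment in a supporting line of the plane convex set $C_o$. Call its length $l_P$. By (1) and convexity, every fibre of $\pi$ in $S_P$ has length at most $20l_P$. Let $\sigma$ be the Euclidean coordinate in the direction of $I_P$. In the coordinates $(\zeta_1,\beta,\sigma)$, the volume of $S_P$ is at most $160Bl_P$.

Let $P'$ be another vertex of the class. One of its three chosen forms, say $g$, does not vanish at $P$. With the three forms of $P$ it makes a determinant of absolute value at least $1/V$. Compute this determinant in the coordinates $(\zeta_1,\beta,\sigma,f_P)$, which preserve volume, and apply (1) to $S_{P'}$. We obtain

$$\frac1V\ll Bl_P\,f_P(g)\le20Bl_P\max_{I_{P'}}f_P. \tag{2}$$

In particular, the segments of the class have positive lengths and lie on different lines.

Since $BV\ge1/2$, we may suppose that the class has at least three members. Number their segments cyclically along the boundary of $C_o$. Let $s_i$ be the length of boundary from the end of $I_i$ to the end of $I_{i+1}$. Let $\theta_i$ be the angle through which the boundary turns between these two segments. Then $f_i\le s_i\theta_i$ on $I_{i+1}$, and (2) gives $l_is_i\theta_i\gg1/(BV)$.

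Since $C_o$ lies in a square of side $2$, we have $\sum l_i\le8$ and $\sum s_i\le8$. Also $\sum\theta_i=2\pi$. Hölder's inequality now limits the class to $O((BV)^{1/3})$ members. QED

We pass to the examples. Let $\mathcal Q$ be the space of real polynomials of degree at most two in one variable, identified with $\mathbb R^3$ by their coefficients. The norm of a polynomial is the greatest absolute value of a coefficient. The norm of a linear functional $\psi$ is the greatest of $|\psi(1)|,|\psi(u)|,|\psi(u^2)|$.

Call a lattice in $\mathcal Q$ *regular* if its determinant is $\asymp1$ and its nonzero vectors have norm $\gg1$. By Minkowski's theorem on successive minima, such a lattice has three independent vectors of norm $O(1)$. Consequently every point of $\mathcal Q$ is within $O(1)$ of it, and its dual is regular.

We use the following case of a theorem of Kleinbock and Margulis.[5]

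*For every $\gamma>0$ there is $\varepsilon>0$ with this property. Let $h(s)$ be a $3\times3$ matrix of real polynomials of degree at most two, with constant nonzero determinant. Suppose that for each nonzero primitive subgroup $\Gamma\subset\mathbb Z^3$, the covolume of $h(s)\Gamma$ in its span is at least $\gamma$ for some $s\in(\frac13,\frac23)$. Then the values $s\in(\frac13,\frac23)$ for which $h(s)\mathbb Z^3$ has a nonzero vector of norm less than $\varepsilon$ form a set of measure at most $\frac16$.*

**THEOREM III.** — *Let $0<\gamma\le1$, $\rho>0$ and $M\ge1$. Let $\Lambda\subset\mathcal Q$ be a lattice with determinant between $\gamma(\rho M)^3$ and $\gamma^{-1}(\rho M)^3$. Suppose that its nonzero vectors have norm at least $\gamma\rho$, and that those of its dual have norm at least $\gamma/(\rho M^2)$.*

*There is $A>0$, depending only on $\gamma$, such that the following holds with $\kappa=A\rho$. One can choose at least $M/240$ values $s\in(\frac13,\frac23)$, at mutual distances at least $20/M$, for each of which:*

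*1° the lattice $\{\kappa^{-1}\varphi(s+v/M):\varphi\in\Lambda\}$ of polynomials in $v$ is regular, with constants depending only on $\gamma$;*

*2° there are $\varphi_0,\varphi_1\in\Lambda$ such that*

$$\varphi_0\Big(s+\frac vM\Big)=\kappa\big(v^2+\varepsilon_0(v)\big),\qquad \varphi_1\Big(s+\frac vM\Big)=\kappa\big((1-v)^2+\varepsilon_1(v)\big), \tag{3}$$

*where $\varepsilon_0,\varepsilon_1\in\mathcal Q$ have norm at most $1/100$.*

*Demonstration.* — The constants here depend on $\gamma$. The lattice

$$\Lambda_s=\{\rho^{-1}\varphi(s+v/M):\varphi\in\Lambda\}$$

has the form $h(s)\mathbb Z^3$ with $h$ as above. Its determinant is a constant between $\gamma$ and $\gamma^{-1}$. It remains to check the subgroups of ranks one and two. We use the fact that the supremum of the absolute value of a quadratic on $(\frac13,\frac23)$ is comparable to its norm.

A nonzero $\varphi\in\Lambda$ gives a vector with constant coefficient $\varphi(s)/\rho$. Its absolute value is $\gg1$ for some $s$.

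A primitive subgroup of rank two is the kernel of a primitive vector $\psi$ of the dual of $\Lambda$. Its covolume in $\Lambda_s$ is $\det\Lambda_s$ times the Euclidean length of the corresponding dual vector of $\Lambda_s$. On the polynomial $v^2$, that dual vector takes the value

$$\rho M^2\big(\psi(u^2)-2s\psi(u)+s^2\psi(1)\big).$$

Its absolute value is again $\gg1$ for some $s$.

The quoted theorem shows that $\Lambda_s$ is regular for a set of $s$ of measure at least $\frac16$. A maximal subset with mutual distances at least $20/M$ has at least $M/240$ members. For these values, every point of $\mathcal Q$ is within a constant $R$ of $\Lambda_s$. Take $A=100R$, and choose points of $\Lambda_s$ within $R$ of $Av^2$ and of $A(1-v)^2$. QED

Consider now a plane containing a parabola, parametrized quadratically by $u$. Restriction to the parabola identifies the affine functions on the plane with $\mathcal Q$. In this way a polynomial of $\mathcal Q$ has a value at every point of the plane.

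*Corollary.* — Let $\varphi_0,\varphi_1$ satisfy (3) for a value $s\in(\frac13,\frac23)$. They are affine coordinates on the plane, and on the parallelogram $|\varphi_0|,|\varphi_1|\le2\kappa$ the following hold.

(a) Every $\varphi\in\mathcal Q$ has the value $\varphi(s)+O(\|\varphi\|/M)$.

(b) A polynomial satisfying either equation (3) for a value $s'$, with the same $\kappa$ and $M$, is at least $-O(\kappa)$. It is at least $3\kappa$ if $|s-s'|\ge20/M$.

Indeed, the coefficients of $v,v^2$ in $\varphi_0/\kappa$ and $\varphi_1/\kappa$ are within $1/100$ of $(0,1)$ and $(-2,1)$, so these two functions are coordinates. Let $v_1,v_2$ be the values of the polynomials $v,v^2$ at a point of the parallelogram, and put $\mu=\max(1,|v_1|,|v_2|)$. Equations (3) give

$$|v_2|\le2+0.03\mu,\qquad |v_1|\le2.5+0.03\mu.$$

Hence $\mu\le3$, which proves (a).

For (b), put $h=M(s-s')$. The value of the polynomial, divided by $\kappa$, is $v_2+2h'v_1+h'^2$ with $h'=h$ or $h-1$, up to an error of at most $(h^2+7|h|+7)/100$. This is bounded when $|h|\le20$, and is at least $h^2/2$ when $|h|\ge20$.

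For the next theorem, write the eliminated variables in pairs $(\xi_j,\eta_j)$. Fix an integer $r\ge0$ and an integer $m$ with $1\le m\le H$. Put

$$X_0=(mTH^2)^{1/3},$$

and let $X_1,\dots,X_r$ satisfy

$$H\le X_j\le X_0^2X_1\cdots X_{j-1}. \tag{4}$$

Call a form *admissible* if the coefficients of its variables are integers and its constant term is a multiple of $1/m$. Call it *small* if:

- its constant term and its coefficient of $y$ are $O(H)$;
- its coefficients of $\xi_j,\eta_j$ are $O(X_j)$;
- its coefficient of $z$ is at least $1$ and is $O(T)$.

**THEOREM IV.** — *Under condition (4), there is a finite set of small admissible forms in $y,z,\xi_1,\eta_1,\dots,\xi_r,\eta_r$ whose polyhedron contains $\gg X_0X_1\cdots X_r$ points projecting to distinct vertices of the shadow. At these points $0<y<1$, $z=O(H/T)$, and each of the forms has a value $O(H)$.*

*Demonstration.* — Put $X_{r+1}=H$, which also satisfies (4). For $j=1,\dots,r+1$ we construct a number

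$$\kappa_j\asymp\frac H{X_0^2X_1\cdots X_{j-1}}$$

and a set $\Omega_j$ of $\gg X_0\cdots X_{j-1}$ indices. By (4) we shall have $\kappa_jX_j\ll H$. To each $\omega\in\Omega_j$ we attach small admissible forms $g_1,\dots,g_{2j}$ with five properties.

1° The forms $g_{2i-1}+\xi_i$ and $g_{2i}+\eta_i$ contain only $y,z$ and the pairs of index less than $i$. Hence the common zeros of the $g_i$ form a plane $\Pi_\omega$, on which $y,z$ are coordinates. By successive elimination, every admissible form agrees on this plane with a unique admissible form in $y,z$.

2° The variables $\xi_j,\eta_j$ are also coordinates on $\Pi_\omega$. If $w,w'$ are the forms in $y,z$ which agree with them there, then

$$w-\xi_j=\sum\alpha_ig_i,\qquad w'-\eta_j=\sum\alpha_i'g_i,\qquad \alpha_i,\alpha_i'\ge0,\quad\alpha_i+\alpha_i'\ge1.$$

3° Let $R_\omega$ be the square $|\xi_j|,|\eta_j|\le2\kappa_j$ in $\Pi_\omega$. On the square of any other index, the forms attached to $\omega$ are nonnegative, and the last two are at least $\kappa_j$.

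4° Restrict the admissible forms to the parabola of $\Pi_\omega$ given by

$$\xi_j=\kappa_ju^2,\qquad\eta_j=\kappa_j(1-u)^2. \tag{5}$$

They give a lattice $\Lambda_\omega\subset\mathcal Q$, and $\kappa_j^{-1}\Lambda_\omega$ is regular, uniformly in $\omega$.

5° On $R_\omega$ we have $0<y<1$, $z=O(H/T)$, and $|\xi_i|,|\eta_i|\le2\kappa_i$ for all $i\le j$.

Equations (5) are the same for every $\omega$. This is what will allow a form built for one plane to remain nonnegative on the others.

*The first step.* In the plane of $y,z$ take the parabola $y=u$, $z=(H/T)u^2$. The admissible forms give the lattice generated by $1/m$, $u$ and $(H/T)u^2$. Put $M=X_0$ and

$$\rho=H/X_0^2=(m^2T^2H)^{-1/3}.$$

The determinant of the lattice is $H/(mT)=(\rho M)^3$. Its nonzero vectors have norm at least $1/m$, and $1/m\ge\rho$ because $m\le H$. Those of its dual have norm at least $1/H=1/(\rho M^2)$. Theorem III therefore applies.

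Let $\kappa_1$ be its number $\kappa$, and let $\Omega_1$ be its set of values $s$. For each $s$, let $w,w'$ be the admissible forms corresponding to $\varphi_0,\varphi_1$, and put

$$g_1=w-\xi_1,\qquad g_2=w'-\eta_1.$$

As polynomials in $u$, both $\varphi_0$ and $\varphi_1$ have norm $O(\kappa_1M^2)=O(H)$ and a positive leading coefficient. So $g_1,g_2$ are small.

Properties 1° and 2° are immediate. Properties 3° and 5° follow from parts (b) and (a) of the Corollary. For 4°, the lattice $\kappa_1^{-1}\Lambda_\omega$ is the image of the regular lattice of Theorem III under the linear map

$$1\mapsto1,\qquad v^2+\varepsilon_0\mapsto u^2,\qquad(1-v)^2+\varepsilon_1\mapsto(1-u)^2. \tag{6}$$

This map and its inverse are bounded, so the image is regular.

*The passage from $j$ to $j+1$.* Put $M=X_j$ and $\rho=\kappa_j/X_j$. By 4°, each $\Lambda_\omega$ has determinant $\asymp\kappa_j^3=(\rho M)^3$. Its nonzero vectors have norm $\gg\kappa_j\ge\rho$, and those of its dual have norm $\gg1/\kappa_j\ge1/(\rho M^2)$. Apply Theorem III to all these lattices with the same $\gamma$. Put $\kappa_{j+1}=A\kappa_j/X_j$, and let $\Omega_{j+1}$ consist of the pairs $(\omega,s)$ obtained. The number of indices is multiplied by at least $X_j/240$.

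Fix such a pair, and let $\varphi$ be either of its two polynomials. By (3),

$$\varphi(u)=A\kappa_jX_j\big[(1+\epsilon)(u-s)^2+O(1/X_j)\big],\qquad|\epsilon|\le1/100,$$

where the last term denotes a polynomial of that norm. We also have

$$(u-s)^2=(1-s)u^2+s(1-u)^2-s(1-s).$$

Thus $\varphi$ is the restriction to (5) of a real form

$$\varphi^*=\lambda_0+\lambda_1\xi_j+\lambda_2\eta_j,$$

in which $\lambda_1,\lambda_2$ are positive and $\asymp X_j$, and $|\lambda_0|\ll\kappa_jX_j\ll H$.

Since $\varphi\in\Lambda_\omega$, it is also the restriction of an admissible form $W$ in $y,z$. Necessarily $W=\lambda_0+\lambda_1w+\lambda_2w'$, so 2° gives

$$W=\varphi^*+\sum\mu_ig_i,\qquad\mu_i=\lambda_1\alpha_i+\lambda_2\alpha_i'\gg X_j.$$

Choose $\theta_i\in[1,2)$ so that $\mu_i-\theta_i$ is an integer. For large $H$ this integer is positive. Define

$$G=\varphi^*+\sum\theta_ig_i=W-\sum(\mu_i-\theta_i)g_i. \tag{7}$$

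The first expression shows that $G$ is small, and the second that it is admissible. Let $G_0,G_1$ be the forms obtained in this way from $\varphi_0,\varphi_1$. Attach to $(\omega,s)$ the forms of $\omega$, together with

$$g_{2j+1}=G_0-\xi_{j+1},\qquad g_{2j+2}=G_1-\eta_{j+1}.$$

Property 1° holds by construction. The new plane projects bijectively on $\Pi_\omega$, and on it $\xi_{j+1}=\varphi_0$ and $\eta_{j+1}=\varphi_1$. These are coordinates by the Corollary. For the form $W$ belonging to $\varphi_0$, equation (7) gives

$$W-\xi_{j+1}=g_{2j+1}+\sum(\mu_i-\theta_i)g_i,$$

and there is a like identity for $\varphi_1$. This proves 2°. Property 4° follows by the map (6), as in the first step.

By part (a) of the Corollary, on the new square

$$\xi_j=\kappa_j\big(s^2+O(1/X_j)\big),\qquad\eta_j=\kappa_j\big((1-s)^2+O(1/X_j)\big).$$

The new square therefore projects into $R_\omega$. This proves 5°, and shows that all the old forms are nonnegative on all the new squares.

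To finish 3°, it suffices to show that $G\ge3\kappa_{j+1}$ on the square of every other pair $(\omega',s')$.

- If $\omega'=\omega$, then $g_1,\dots,g_{2j}$ vanish there, so $G=\varphi$. Part (b) of the Corollary gives the inequality.
- If $\omega'\ne\omega$, then $\varphi^*$ restricts to the same polynomial $\varphi$ on the parabola of $\Pi_{\omega'}$, by (5). Part (b), applied in that plane, gives $\varphi^*\ge-O(\kappa_{j+1})$. Property 3° for $\Omega_j$ gives $\sum\theta_ig_i\ge\kappa_j$. Since $\kappa_j/\kappa_{j+1}=X_j/A$ is large, the inequality follows.

This completes the induction.

*Conclusion.* Take all the forms attached to the indices of $\Omega_{r+1}$, and put $\xi_{r+1}=\eta_{r+1}=0$ in them. By 3°, the centres of the squares $R_\omega$ belong to the resulting polyhedron.

By 2°, the forms $w,w'$ of an index $\omega$ are nonnegative on the shadow. They have independent linear parts and vanish at the centre of $R_\omega$, so this centre projects to a vertex. By 2° and 3°, $w+w'$ is positive at every other centre, so these vertices are distinct. The limits on the values follow from 5° and $\kappa_jX_j\ll H$. QED

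This construction uses the variables two at a time. The next theorem makes use of a single remaining variable to reduce the coefficients.

**THEOREM V.** — *Let $m,m_1,m_2$ be pairwise coprime positive integers with product $L\ll H$. Consider finitely many admissible forms with constant terms $O(H)$, in which two eliminated variables $\xi,\eta$ have coefficients $O(Hm_1)$ and $O(Hm_2)$ respectively.*

*One can replace $\xi,\eta$ by three variables, and each form by two forms with integer coefficients, without changing the shadow. The new constant terms and the coefficients of the three new variables are $O(H)$, and the other coefficients are unchanged. Every point of the old polyhedron corresponds to a point of the new one at which $y,z$ and the forms keep their values.*

*If the pair $\xi,\eta$ is omitted and $m\ll H$, the same holds with one added variable.*

*Demonstration.* — The equations

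$$x'=m_1\xi,\qquad x''=m_2\eta,\qquad x'''=\xi+\eta+\frac1m$$

identify the old space with the hyperplane $F=0$ of the new one, where

$$F=L\Big(\frac{x'}{m_1}+\frac{x''}{m_2}+\frac1m-x'''\Big).$$

The coefficients of $F$ are integers of size $O(H)$.

Let $p/m+p_1\xi+p_2\eta$ be the part of a form $g$ which is to be changed. By the Chinese remainder theorem there is an integer $\nu\in[0,L)$ congruent to $p,p_1,p_2$ modulo $m,m_1,m_2$ respectively. Replace that part by

$$\frac{p-\nu}m+\frac{p_1-\nu}{m_1}\,x'+\frac{p_2-\nu}{m_2}\,x''+\nu x''',$$

and call the result $\tilde g$. The two forms $\tilde g$ and $\tilde g+F$ have the required coefficients, and both agree with $g$ on $F=0$. So the old polyhedron embeds in the new one, with the values preserved.

Conversely, $\tilde g+(\nu/L)F$ is a convex combination of these two forms. It equals $g$ with $\xi=x'/m_1$ and $\eta=x''/m_2$. Thus every point of the new polyhedron gives a point of the old one with the same $y,z$.

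For the last assertion, put $m_1=m_2=1$ and omit $\xi,\eta,x',x''$. QED

*Corollary.* — Let $T=1$ or $T=H$. There are forms of size $(O(H),O(T))$, with $k$ eliminated variables, whose shadow has at least a constant times the number of vertices in the last column below. Their coefficients of $z$ are positive, and the limits on values in Theorem IV hold at points above these vertices.

| Case | $m$ | $X_1,\dots,X_r$ | $m_1,\ m_2$ | Vertices |
|---|---|---|---|---|
| $k=2r$ | $1$ | all $H$ | not used | $T^{1/3}H^{2/3+k/2}$ |
| $k=1$, $r=0$ | $H$ | none | not used | $T^{1/3}H$ |
| $k=2r+1\ge5$, or $k=3$ and $T=H$ | $1$ | all $H$, except $X_r=H^{3/2}$ | $H^{1/2},\ H^{1/2}+1$ | $T^{1/3}H^{2/3+k/2}$ |
| $k=3$, $T=1$ | $H^{1/7}$ | $X_1=H^{10/7}$ | $m^3+1,\ 2m^3+1$ | $H^{15/7}$ |

To see this, we may suppose that $H$ is a fourteenth power, which changes it only by a bounded factor. Apply Theorem IV with the parameters shown, taking $r=1$ when $k=3$. When $k$ is odd, then apply Theorem V, to the last pair if there is one.

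Only condition (4) needs comment. It holds for $X_j=H$ because $X_0^2\ge H^{4/3}$. In the third row it requires $H^{3/2}\le T^{2/3}H^{r+1/3}$, which is true when $r\ge2$ or $T=H$. In the fourth row $X_0=H^{5/7}$, so $X_1=X_0^2$.

*Remark.* — For $k=1$ and $T=1$ there is an explicit example. For $i=0,\dots,H$ write $i^2=qH+\nu$ with $0\le\nu<H$, and take the two expressions

$$2iy-q-\nu x,\qquad 2iy-(q+1)+(H-\nu)x.$$

Both equal $2iy-i^2/H$ at $x=1/H$, and a convex combination of them has this value for every $x$. The minimum over $x$ of the greatest of all these expressions is therefore $\max_i(2iy-i^2/H)$, which has $H$ corners.

**THEOREM VI.** — *Fix $D\ge2$. Among polyhedra in $\mathbb R^D$ defined by any number of inequalities whose coefficients and constant terms are integers of absolute value at most $H$, the greatest number of vertices of the projection on a coordinate plane is $\asymp H^{D/2}$ if $D\ne3$, and $\asymp H^{4/3}$ if $D=3$.*

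*Demonstration.* — Take $T=H$ and $k=D-2$. The upper limits are Theorems I and II. The first three rows of the preceding Corollary attain them with coefficients $O(H)$. Applying the Corollary with $H$ divided by a suitable constant gives coefficients at most $H$. QED

**THEOREM VII.** — *Fix the number $d\ge1$ of elements. Let $\tau_d(H)$ be the greatest number of tests, counted as corners, over any number of observations with integer data of absolute value at most $H$. Then*

$$\tau_d(H)\asymp H^{\frac d2+\frac16}\quad(d\ne2,4),\qquad\tau_2(H)\asymp H,\qquad H^{15/7}\ll\tau_4(H)\ll H^{13/6}.$$

*Demonstration.* — By Theorem I with $T=1$ and $k=j-1$, the function $E_j$ has $O(H^{j/2+1/6})$ corners. By Theorem II, $E_2$ has $O(H)$. Summing over the stages gives the upper limits.

For the lower limits, take the forms of the Corollary to Theorem V with $T=1$ and $k=d-1$. Mark the points which it supplies above distinct vertices of the shadow, and let $N$ be their number. We must turn the forms into observations, and make the method pass these vertices.

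The coefficient $t$ of $z$ in each form is an integer between $1$ and an integer constant $C$. Multiply the form by $C!/t$, and take $C!\,z$ as the new variable $z$. The forms become $z-e_i$, where the $e_i$ do not contain $z$ and have integer coefficients $O(H)$. At the marked points, $z$ and all the $e_i$ are $O(H)$.

Add one integer of size $O(H)$ to all the $e_i$, and translate $z$ by the same amount, so that every $e_i$ is nonnegative at every marked point. The inequalities $z\ge-e_i$ then hold at these points. Adjoining them can only shrink the shadow, and it removes none of the $N$ marked vertices. These remain vertices. They are thus corners of the function $E_d$ for the observations $e_i$, and their abscissas lie between $0$ and $1$.

The function $E_d$ is nonnegative, convex and piecewise linear. It attains its minimum on an interval, possibly a single point, which contains at most two corners. So at least $(N-2)/2$ marked corners lie strictly on one side of this interval. Replacing $y$ by $1-y$ if necessary, we may suppose that they lie to its left. The last stage starts from $y=0$ and passes all of them.

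The data are $O(H)$. Dividing $H$ by a suitable constant at the outset gives the stated lower limits. QED

*Geometric interpretation.* — By linear programming duality, $\min_x\max_ie_i$ is the greatest value of $a+cy$ on the section of the convex hull of the points $(a_i,b_i,c_i)$ by the plane $b=0$, whenever that section is not empty. Its corners correspond to the upper sides of the section. Hence the limits of Theorem VII hold also for the greatest number of sides of a section, by a two-dimensional coordinate plane, of a polytope with integer vertices in $[-H,H]^{d+1}$. In ordinary space, such a polytope can have a number of faces of order $H^{3/2}$, while the greatest number of sides of the section has order $H$.

---

[1] A.-L. Cauchy, *Sur le système des valeurs qu'il faut attribuer à deux élémens déterminés par un grand nombre d'observations…*, Bulletin de la Société Philomatique (1824), 92–99; Oeuvres, Ser. II, 2, 312–322; translated by R. J. Pulskamp (2010).

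[2] With unrestricted coefficients, the greatest plane shadow of a polytope with $n$ facets in fixed dimension $D$ has a number of vertices of order $n^{\lfloor D/2\rfloor}$, the same order as the greatest total number of vertices. See N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), 57–90, which extends examples of Klee and Minty, Murty, and Goldfarb.

[3] V. Jarník, *Über die Gitterpunkte auf konvexen Kurven*, Math. Z. 24 (1926); G. E. Andrews, *A lower bound for the volume of strictly convex bodies with many boundary lattice points*, Trans. Amer. Math. Soc. 106 (1963); I. Bárány and D. G. Larman, *The convex hull of the integer points in a large ball*, Math. Ann. 312 (1998). A lattice polytope of positive volume $V$ in $\mathbb R^D$ has $O(V^{(D-1)/(D+1)})$ faces of each dimension, and this order is attained. The case $d=1$ above is Jarník's theorem. Limiting integer normals by surface area, and applying Hölder's inequality to the sides and angles of a polygon, are classical devices of this subject; Theorems I and II use them. The plane case $D=2$ of Theorem VI is also known. It concerns rational points of bounded denominator in convex position, for which see F. V. Petrov, *On the number of rational points on a strictly convex curve*, Funct. Anal. Appl. 40 (2006).

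[4] Making auxiliary variables run repeatedly over one convex arc is the idea behind the deformed products of note 2. It also underlies A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26 (2001). B. Kocuk, *Rational polyhedral outer-approximations of the second-order cone*, arXiv:1912.00256, gives versions of the latter with bounded integer coefficients, in a dimension which grows with the accuracy. Removing the integer parts of multipliers, as in (7), is the familiar device from the proof of Gordan's lemma.

[5] D. Y. Kleinbock and G. A. Margulis, *Flows on homogeneous spaces and Diophantine approximation on manifolds*, Ann. of Math. 148 (1998), Theorem 5.2. Its hypothesis that the covolumes be "good" functions holds here by Lemma 3.1 and Proposition 3.2 of that paper, since the minors of $h(s)$ are polynomials of bounded degree. Such estimates were used to produce rational points near a curve by V. Beresnevich, D. Dickinson and S. Velani, *Diophantine approximation on planar curves and the distribution of rational points*, Ann. of Math. 166 (2007). Theorem III follows that idea.
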